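# Computing Nash Equilibria on Sparse Graphs: A Sharp Accuracy Exponent for Separable Power Law Graphexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphex mean field games describe large populations on sparse power law networks through a dense core and a low degree periphery. Their guarantees are asymptotic, leave some agents out, and do not bound the cost of finding an equilibrium. We determine how accurately an equilibrium for *all* agents can be computed. The games are Lipschitz and have fixed numbers of states, actions and time steps. Each agent may have its own dynamics and rewards, and no monotonicity is assumed. The network is sampled with size parameter $\nu$ from the separable graphex with degree exponent $1+\sigma\in(1,2)$, or from a positive finite rank modulation of it. Put $K=\nu^{(1-\sigma)/(2-\sigma)}$. With high probability over the network, a randomized polynomial time algorithm gives every agent regret at most $\nu^{\eta}/K$, for any fixed $\eta>0$. Regret $c/K$, for a small constant $c$, is PPAD-hard already for one fixed two-step game with the initial states as input. The scale $K$ is the degree at which the periphery begins to percolate. For Chung–Lu graphs with exponent in $(2,3)$, and for a non-separable graphex with the same degree law as the separable one, even a small constant regret is PPAD-hard.

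## 1 Introduction

Many strategic systems, from epidemics to financial markets, consist of a large number of agents who react to their neighbors in a network. Computing equilibria of such systems is hard in general. Graphical games are tractable on bounded degree trees (Kearns et al., 2001), but PPAD-hard on general bounded degree graphs (Daskalakis et al., 2009), even at constant accuracy (Rubinstein, 2018; Deligkas et al., 2022). Mean field games (Huang et al., 2006; Lasry & Lions, 2007) and their graphon versions (Caines & Huang, 2021; Cui & Koeppl, 2022) simplify the problem by averaging, which requires large degrees.

Empirical networks combine a few hubs with many agents of small degree. Graphexes (Caron & Fox, 2017; Veitch & Roy, 2015) generate graphs of this kind, and Fabian et al. (2024) built graphex mean field games on them. Their hybrid algorithm solves a mean field game on the core and then lets the periphery respond. A follow-up treats cooperative control for degree exponents above two (Fabian et al., 2025).

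Behind this line of work is the hope that realistic network structure makes equilibria computable. The existing results do not decide this. The guarantees of Fabian et al. (2024) come without rates, exempt a fraction of the agents, and omit the agents of intermediate degree. Their core solver is online mirror descent, whose convergence theory requires monotonicity (Pérolat et al., 2022). Local approximations on general sparse graphs are available under a contraction condition (Neuman & Tuschmann, 2026). For heterogeneous payoffs, there are approximation schemes for anonymous games, which correspond to the complete graph (Daskalakis & Papadimitriou, 2015; Cheng et al., 2017). There is also a quasi-polynomial scheme for smooth polymatrix games on mildly dense random graphs (Yau, 2021).

We show that on the separable power law graphex the hope is justified down to an explicit accuracy, and fails beyond it. That accuracy is $1/K$, where $K$ is the degree at which the low degree agents start to form a large connected graph among themselves. If the network is cut somewhat below degree $K$, the periphery falls into pieces of bounded size and the core reduces to a fixed point problem of bounded dimension. At degree $K$, the network contains a sparse expander that can carry an arbitrary PPAD computation. The complexity is therefore set by the intermediate agents, who are invisible in the limiting model. Our contributions are the following.

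1. We give a deterministic condition on a network under which heterogeneous Lipschitz games of fixed size can be solved for all agents, and a second condition under which a fixed game is PPAD-hard (Theorems 1 and 2).
2. For the separable power law graphex and its positive finite rank modulations, we show that the two conditions meet at the accuracy exponent $(1-\sigma)/(2-\sigma)$ (Theorems 3 and 4).
3. On the same graphexes, for games coupled only through rewards, we also find the exponent of the fraction of agents that must be exempted to escape hardness (Corollary 1).
4. We obtain a polynomial time approximation scheme for all graphexes within constant factors of the separable one. We prove constant-accuracy hardness for two other standard power law models (Theorems 3 and 5).

## 2 Graphexes and the Critical Degree

A graphex is a symmetric integrable function $W:\mathbb R_+^2\to[0,1]$. To sample $G_\nu$, let the latent parameters $(\vartheta_i)$ form a Poisson process of intensity $\nu$ on $\mathbb R_+$. Join distinct $i,j$ independently with probability $W_{ij}:=W(\vartheta_i,\vartheta_j)$, and delete isolated vertices. We write "w.h.p." for "with probability tending to one as $\nu\to\infty$".

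**Definition 1.** Let $\sigma\in(0,1)$ and $f(\alpha)=(1+\alpha)^{-1/\sigma}$. A graphex is *near-separable* if
$$W(\alpha,\beta)=f(\alpha)f(\beta)\,\kappa(\alpha,\beta)$$
for a symmetric measurable $\kappa$ with values in $[\kappa_0,1]$, where $\kappa_0>0$. It has *finite rank* if $\kappa(\alpha,\beta)=\sum_{l=1}^{\rho}a_l(\alpha)b_l(\beta)$ for some $\rho<\infty$.

The case $\kappa\equiv1$ is the separable graphex used by Fabian et al. (2024). It has degree exponent $1+\sigma$, and w.h.p. it has $N\asymp\nu^{1+\sigma}$ vertices (Caron et al., 2023). The same order of $N$ holds for every near-separable graphex, by comparison with the separable graphexes $\kappa_0f\otimes f$ and $f\otimes f$. Throughout,
$$\theta:=\frac{1-\sigma}{2-\sigma},\qquad K:=\nu^{\theta},\qquad\text{so that}\qquad (K/\nu)^{1-\sigma}=1/K. \tag{1}$$

To see where $K$ comes from, note that the agents of degree at most $D$ hold a fraction of order $(D/\nu)^{1-\sigma}$ of all edge ends. An agent of degree $D$ thus has about $D(D/\nu)^{1-\sigma}=(D/K)^{2-\sigma}$ neighbors among them. This number crosses one at $D\asymp K$, which is the percolation criterion of Molloy & Reed (1995).

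## 3 Graphex Games

This section states the model and the results. All proofs are in the appendix.

### 3.1 The Finite Game

Let $G=(V,E)$ be a simple graph with $N$ vertices and degrees $d_i\ge1$. The state space $\mathcal X$ and action space $\mathcal U$ are finite, and $\mathcal T=\{0,\dots,T-1\}$. The agents start independently from $X_{i,0}\sim\mu_{i,0}$. Given the past, they move independently according to
$$X_{i,t+1}\sim P_i(\cdot\mid X_{i,t},U_{i,t},\mathbb G_{i,t}),\qquad \mathbb G_{i,t}:=\frac1{d_i}\sum_{j\sim i}\delta_{X_{j,t}}.$$
Agent $i$ maximizes $J_i=\mathbb E\sum_{t\in\mathcal T}r_i(X_{i,t},U_{i,t},\mathbb G_{i,t})$. This is the finite game of Fabian et al. (2024) with agent-specific data. The data may be chosen after seeing the graph.

**Assumption 1.** The rewards take values in $[-1,1]$. The functions $P_i$ and $r_i$ are $L$-Lipschitz in the neighborhood distribution for the $\ell^1$ norm. The numbers $|\mathcal X|,|\mathcal U|,T,L$ are constants, and $\mu_{i,0},P_i,r_i$ can be evaluated to any inverse polynomial precision in polynomial time.

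A *plan* is an element $a$ of $\mathcal A:=\mathcal U^{\mathcal T\times\mathcal X}$, and it prescribes $U_{i,t}=a(t,X_{i,t})$. A *policy* $\pi_i\in\mathcal P(\mathcal A)$ draws a plan privately at time zero. The Markov policies of Fabian et al. (2024) are the product distributions on $\mathcal A$. We allow an agent to correlate its own choices over time, so that Nash's theorem provides an equilibrium for all agents.

**Definition 2.** The *regret* of agent $i$ is $\max_{a\in\mathcal A}J_i(a,\pi_{-i})-J_i(\pi)$. A profile $\pi$ is an $(\varepsilon,p)$*-equilibrium* if at most $pN$ agents have regret above $\varepsilon$. For $p=0$ we call it an $\varepsilon$*-equilibrium*.

### 3.2 The Hybrid System

We first give two criteria that apply to any graph.

**A tractable core and periphery.** For $\mathcal C\subseteq V$, put $\varphi_j=d_j^{-1/2}$ if $j\in\mathcal C$ and $\varphi_j=1$ otherwise. Up to constants, $\varphi_j$ bounds the error made by replacing the neighborhood of $j$ with its mean.

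**Definition 3.** Let $0<\delta\le 1/2$. The set $\mathcal C$ is a $(\delta,\rho,s)$*-core* if

- **(C1)** $1+\sum_{j\sim i}\varphi_j\le\delta d_i$ for every $i\in\mathcal C$;
- **(C2)** the random walk matrix $M$ of $G[\mathcal C]$ has at most $\rho$ eigenvalues of modulus above $\delta$;
- **(C3)** every component of $G-\mathcal C$ has at most $s$ vertices.

**Theorem 1 (Hybrid algorithm).** *Given a $(\delta,\rho,s)$-core and a game satisfying Assumption 1, Algorithm 1 runs in time $(N/\delta)^{O(1+\rho+s)}$. With probability at least $1-1/N$ it returns an $O(\delta\log(1/\delta))$-equilibrium. The implied constants depend only on Assumption 1.*

**A hard intermediate layer.** Call a graph on $n$ vertices *joined* if there is an edge between any two disjoint vertex sets of size at least $n/10$. We reduce from the PPAD-complete problem Pure-Circuit (Deligkas et al., 2022), which is recalled in Appendix C.

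**Theorem 2 (Hard layer).** *There is a constant $c_0>0$ with the following property. For every $\Delta_0$ there is a game with $T=2$ and two actions in which all agents share the same $P$ and $r$, the kernel $P$ ignores the neighborhood, and $r$ is linear in it. Suppose we are given*

- *a graph $G$ and a joined induced subgraph $\Gamma$ with $n\ge2$ vertices and maximum degree at most $\Delta_0$, all of whose vertices have degree at most $\Delta$ in $G$;*
- *a Pure-Circuit instance with $h$ variables, and an integer $m\ge0$ with $(m+1)h\le c_0n/\log n$.*

*Then initial states can be computed in polynomial time such that any profile in which at most $m$ agents have regret above $1/(60\Delta)$ yields a solution of the instance in polynomial time.*

### 3.3 Complexity on Sampled Networks

The algorithm in the next theorem knows $\nu$ and the constants of $W$. It does not see the latent parameters.

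**Theorem 3 (Tractability above the threshold).** *Let $W$ be near-separable and fix $\varepsilon,\eta,x>0$. W.h.p. the graph $G_\nu$ has the following properties, simultaneously for all games satisfying Assumption 1. In each case the algorithm is randomized and succeeds with probability at least $1-1/N$.*

*(a) An $\varepsilon$-equilibrium can be computed in polynomial time.*

*(b) If $W$ has finite rank, a $(\nu^{\eta}/K)$-equilibrium can be computed in polynomial time. An $O((\log\nu)^2/K)$-equilibrium can be computed in time $\nu^{O(\log\nu)}$.*

*(c) If the kernels $P_i$ ignore the neighborhood, a $(\nu^{-x},\nu^{\eta}K^{-\sigma})$-equilibrium can be computed in polynomial time.*

The degrees of the polynomials depend on the fixed parameters.

For the lower bounds the network remains random, and only the initial states are adversarial. For a fixed game, we say that computing an $(\varepsilon,p)$-equilibrium is *PPAD-hard on* $G_\nu$ if there are $\omega>0$ and a polynomial time reduction with the following property. It receives $G_\nu$ with its latent parameters. W.h.p. over the network, it converts every Pure-Circuit instance with at most $\nu^{\omega}$ variables into initial states, and every $(\varepsilon,p)$-equilibrium for these states into a solution.

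Suppose the network can be sampled in polynomial time up to total variation error $o(1)$. Then a polynomial time algorithm that handles all initial states on a constant fraction of networks would give randomized polynomial time algorithms for all of PPAD. Such sampling is possible for the separable graphex with rational $\sigma$, since latent parameters above a large power of $\nu$ carry $o(1)$ edges in expectation.

**Theorem 4 (Hardness below the threshold).** *For every near-separable $W$ there are $c>0$ and a fixed game as in Theorem 2 such that, for every $\eta>0$, computing a $(c/K,\ \nu^{-\eta}K^{-\sigma})$-equilibrium is PPAD-hard on $G_\nu$.*

Theorems 3 and 4 together give our main conclusion.

**Corollary 1 (Sharp exponents).** *Let $W$ be near-separable of finite rank and let $x,y>0$. Consider games satisfying Assumption 1 on $G_\nu$.*

*(a) Computing a $\nu^{-x}$-equilibrium takes randomized polynomial time w.h.p. if $x<\theta$. It is PPAD-hard if $x>\theta$.*

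*(b) Suppose the kernels ignore the neighborhood. Computing a $(\nu^{-x},\nu^{-y})$-equilibrium takes randomized polynomial time w.h.p. if $x<\theta$ or $y<\sigma\theta$. It is PPAD-hard if $x>\theta$ and $y>\sigma\theta$.*

A heavy tail alone does not give tractability. In the next two models, the agents of bounded degree already percolate.

**Theorem 5 (Hardness at constant accuracy).** *Let $G_\nu$ be one of the following graphs, with isolated vertices deleted.*

*(a) The sample from $W(\alpha,\beta)=(1+\alpha+\beta)^{-1-1/\sigma}$, where $\sigma\in(0,1)$.*

*(b) The Chung–Lu graph on $\{1,\dots,\nu\}$ with weights $w_i=(\nu/i)^{1/(\gamma-1)}$ and independent edges of probability $\min\{1,w_iw_j/\sum_l w_l\}$, where $\gamma\in(2,3)$.*

*Then there are a constant $\varepsilon>0$ and a fixed game such that, for every $\eta>0$, computing an $(\varepsilon,\nu^{-\eta})$-equilibrium is PPAD-hard on $G_\nu$.*

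## 4 Algorithm

Algorithm 1 keeps the order proposed by Fabian et al. (2024): first the core, then the periphery. Our core, however, reaches down to degrees near $1/\delta$. Such agents see fluctuations of order $\sqrt\delta$, far above the target accuracy. We therefore give each core agent its own mean field and track its covariance as well. Moment summaries of this kind are standard for anonymous games (Daskalakis & Papadimitriou, 2015; Cheng et al., 2017).

Identify a state path with the vector $(\delta_{x_0},\dots,\delta_{x_{T-1}})\in\mathbb R^q$, where $q=T|\mathcal X|$. Suppose agent $i$ follows plan $a$ and faces a deterministic sequence of neighborhoods $g\in\mathcal P(\mathcal X)^T$. Let $Y_i[a,g]\in\mathbb R^q$ be its random path and $u_i(a,g)$ its expected reward. Extend $u_i(a,\cdot)$ to $\mathbb R^q$ by Euclidean projection onto $\mathcal P(\mathcal X)^T$. Define the compact convex set
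$$\mathcal K:=\mathcal P(\mathcal X)^T\times\{\Sigma\in\mathbb R^{q\times q}:\Sigma\succeq0,\ \operatorname{tr}\Sigma\le T\}\subset\mathbb R^k,\qquad k=q+q^2.$$

For $i\in\mathcal C$, let $d_i'$ be its number of core neighbors and $b_i=2T/d_i'$. For $y\in\mathbb R^k$ with projection $(g,\Sigma)$ onto $\mathcal K$, set
$$Q_i(a,y):=\mathbb E\,u_i\Big(a,\ g+\big(\Sigma/d_i'+b_i^2I\big)^{1/2}Z\Big),\qquad Z\sim\mathcal N(0,I_q).$$
Let $\pi_i(y):=\operatorname{softmax}(Q_i(\cdot,y)/\tau)$ be the logit response (McKelvey & Palfrey, 1995). The temperature $\tau$ is a constant multiple of $\delta$, fixed in Appendix B. Finally, let $F_i(y)\in\mathcal K$ consist of the mean and covariance of $Y_i[a,g]$ when $a\sim\pi_i(y)$. For $\boldsymbol y=(y_i)_{i\in\mathcal C}$ write $F(\boldsymbol y)=(F_i(y_i))_{i\in\mathcal C}$.

The core equation is $\boldsymbol y=MF(\boldsymbol y)$. By (C2), it is a contraction apart from a space of dimension at most $\rho k$, which we search exhaustively. This is a Lyapunov–Schmidt reduction combined with subspace enumeration (Kolla, 2011; Arora et al., 2015).

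> **Algorithm 1: Spectral hybrid algorithm**
>
> **Input:** a game and a $(\delta,\rho,s)$-core $\mathcal C$.
>
> **Core stage**
> 1. Compute a matrix $R$ of rank at most $\rho$ with $\|M-R\|\le2\delta$.
> 2. For each $\boldsymbol z$ in a fine net of a bounded ball in the range of $R$, iterate $\boldsymbol y\leftarrow\boldsymbol z+(M-R)F(\boldsymbol y)$ for $O(\log(N/\delta))$ rounds.
> 3. Keep the $\boldsymbol y$ that minimizes $\max_i|y_i-(MF(\boldsymbol y))_i|$. Give each $i\in\mathcal C$ the policy $\pi_i(y_i)$.
>
> **Periphery stage.** For each component $B$ of $G-\mathcal C$:
>
> 4. Fix the core policies and an arbitrary plan for each agent outside $\mathcal C\cup B$. Estimate the payoffs of $B$ for all profiles in $\mathcal A^B$ by simulating the whole network.
> 5. Find an approximate equilibrium of this estimated game by grid search, and give it to $B$.

## 5 Examples

**Epidemics and rumors.** The SIS, SIR and rumor spreading games of Fabian et al. (2024) satisfy Assumption 1 after rescaling the rewards. This remains true with agent-specific costs and rates in bounded ranges. Their synthetic networks use the separable graphex with $\sigma=1/2$, where $K=\nu^{1/3}\asymp N^{2/9}$. Regret $N^{-2/9+\eta}$ for all agents is therefore attainable in polynomial time. For the game of Theorem 4, regret $cN^{-2/9}$ is PPAD-hard.

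**Communities.** Partition $\mathbb R_+$ into finitely many measurable communities. Let $\kappa(\alpha,\beta)\in(0,1]$ depend only on the communities of $\alpha$ and $\beta$. Then $W$ has finite rank, so the threshold exponent is again $\theta$.

**Exponential link.** The graphex $W=1-\exp(-f\otimes f)$, of the type introduced by Caron & Fox (2017), is near-separable with $\kappa_0=1-1/e$. Theorems 3(a), 3(c) and 4 apply.

**Equal degree laws, different complexity.** The graphex in Theorem 5(a) has the same limiting degree distribution as the separable one. It also meets the tail conditions imposed by Fabian et al. (2024). Both facts are shown by Caron et al. (2023). One of these graphexes admits an approximation scheme, while the other is PPAD-hard at constant accuracy. An estimate of $\sigma$ thus does not reveal whether a network is tractable.

## 6 Conclusion

For finite rank near-separable graphexes, we have identified the exponent of the best accuracy that can be guaranteed to all agents in polynomial time, unless PPAD has randomized polynomial time algorithms. It is set by the degree at which the periphery percolates.

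The result is a complexity classification. The degree of the running time grows with the size of the game, and we make no claim of practical speed for long horizons. We have not determined the threshold for kernels of infinite rank or at degree exponent exactly two. The tractable range $y<\sigma\theta$ in Corollary 1(b) is proved only for kernels that ignore the neighborhood, because otherwise exempted hubs still pass information between periphery agents.

## A Overview

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. This section collects two tools for Appendix B.

All systems are built on one probability space. Agent $i$ has independent uniform variables $\xi_{i,0},\dots,\xi_{i,T-1}$, independent of all plans and of the variables of other agents. It draws its state at time $t$ from $\xi_{i,t}$ by the inverse distribution function. A sequence of random neighborhoods is *adapted* if its term at time $t$ depends only on plans and on the variables $\xi_{j,t'}$ with $t'\le t$.

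**Lemma 1.** *Let agent $i$ follow the same plan against two adapted sequences $g$ and $g'$. The probability that its two paths differ by time $t$ is at most*
$$|\mathcal X|L\sum_{t'<t}\mathbb E\|g_{t'}-g'_{t'}\|_1 .$$
*Its expected total rewards differ by $O(\sum_{t}\mathbb E\|g_t-g_t'\|_1)$.*

*Proof.* Draws from two laws $P,P'$ that use the same uniform variable differ with probability at most $|\mathcal X|\,\|P-P'\|_1$. The two paths start together, and their actions agree as long as their states do. Summing over the first time of disagreement gives the first claim. While the paths agree, the stage rewards differ by at most $L\|g_t-g_t'\|_1$. Afterwards they differ by at most $2$. ∎

In particular, $u_i(a,g)$ and the law of $Y_i[a,g]$ are $O(1)$-Lipschitz in $g$. The next lemma is a version of the Wasserstein central limit theorem of Valiant & Valiant (2011). We include a proof.

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_n\in\mathbb R^q$ be independent and centered, with $|\zeta_j|\le b$ and covariances $\Sigma_j$. Put $S_j=b^2I+\Sigma_1+\dots+\Sigma_j$. For every $1$-Lipschitz function $v$,*
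$$\Big|\mathbb E\,v\Big(\sum_j\zeta_j\Big)-\mathbb E\,v(S_n^{1/2}Z)\Big|\le b\sqrt q+2qb\log(1+n).$$

*Proof.* Adding an independent $Z_0\sim\mathcal N(0,b^2I)$ to the sum costs at most $b\sqrt q$. Now replace $\zeta_j$ by an independent $Z_j\sim\mathcal N(0,\Sigma_j)$, in the order $j=1,\dots,n$.

At step $j$, the Gaussian terms already present have covariance $S=S_{j-1}$. Put $\psi(x)=\mathbb E\,v(x+S^{1/2}Z)$. Differentiating $v$ once and the Gaussian density twice gives
$$D^3\psi(x)[e,e,e]=\mathbb E\Big[\partial_ev(x+S^{1/2}Z)\big(\langle S^{-1/2}e,Z\rangle^2-e^\top S^{-1}e\big)\Big],$$
which has modulus at most $2|e|\,e^\top S^{-1}e$. The first two moments of $\zeta_j$ and $Z_j$ agree. By Taylor's formula, step $j$ therefore costs at most
$$\tfrac13\,\mathbb E\big[|\zeta_j|\,\zeta_j^\top S^{-1}\zeta_j+|Z_j|\,Z_j^\top S^{-1}Z_j\big]\le\tfrac{1+\sqrt3}{3}\,b\operatorname{tr}(S^{-1}\Sigma_j)\le b\operatorname{tr}(S^{-1}\Sigma_j).$$
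For the Gaussian term we used Cauchy–Schwarz, $\mathbb E|Z_j|^2\le b^2$ and $\mathbb E(Z_j^\top S^{-1}Z_j)^2\le3(\operatorname{tr}S^{-1}\Sigma_j)^2$.

Since $\Sigma_j\preceq b^2I\preceq S$, the eigenvalues of $S^{-1}\Sigma_j$ lie in $[0,1]$, where $x\le2\log(1+x)$. Hence $\operatorname{tr}(S^{-1}\Sigma_j)\le2\log(\det S_j/\det S_{j-1})$. The sum telescopes to at most $2q\log(1+n)$. ∎

## B Proof of Theorem 1

By (C1), every $i\in\mathcal C$ has at most $\delta d_i$ neighbors outside $\mathcal C$, and $d_i'\ge d_i/2\ge1/(2\delta)$.

**First step: the choice of temperature.** Let $S,S'\succeq b^2I$ and $\Xi=S^{1/2}-S'^{1/2}$. Then $S^{1/2}\Xi+\Xi S'^{1/2}=S-S'$. Taking the inner product with $\Xi$ gives $|\Xi|\le|S-S'|/(2b)$.

Since $b_id_i'=2T$, the matrix $(\Sigma/d_i'+b_i^2I)^{1/2}$ is therefore $O(1)$-Lipschitz in $\Sigma$. So $Q_i(a,\cdot)$ is $O(1)$-Lipschitz. With Lemma 1, it follows that $F_i$ is $C_0/\tau$-Lipschitz for all $\tau\le1$, where $C_0$ is a constant.

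We set $\tau=4C_0\delta$. If $\tau>1$, then $\delta$ is bounded below and every profile satisfies the claim. So we may assume that each $F_i$ is $1/(4\delta)$-Lipschitz.

**Second step: solving the core equation.** Equip $(\mathbb R^k)^{\mathcal C}$ with the norm
$$\|\boldsymbol y\|^2=\frac{\sum_id_i'|y_i|^2}{\sum_id_i'},\qquad\text{for which}\qquad\max_i|y_i|\le N\|\boldsymbol y\|.$$
The matrix $M$ acts on each of the $k$ coordinates. It is self-adjoint with norm at most one. By (C2), an approximate truncated eigendecomposition gives $R$ of rank at most $\rho$ with $\|M-R\|\le2\delta$. In particular $\|R\|\le2$. The range $\mathcal H$ of $R$ in $(\mathbb R^k)^{\mathcal C}$ has dimension at most $\rho k$.

For $\boldsymbol z\in\mathcal H$, the map $\boldsymbol y\mapsto\boldsymbol z+(M-R)F(\boldsymbol y)$ is a contraction with factor $1/2$. Its fixed point $\boldsymbol y(\boldsymbol z)$ is $2$-Lipschitz in $\boldsymbol z$. Hence $\Phi(\boldsymbol z):=RF(\boldsymbol y(\boldsymbol z))$ is $1/\delta$-Lipschitz. It takes values in a ball of constant radius in $\mathcal H$, so it has a fixed point there by Brouwer's theorem. Moreover,
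$$\boldsymbol y(\boldsymbol z)-MF(\boldsymbol y(\boldsymbol z))=\boldsymbol z-\Phi(\boldsymbol z).$$

Take a net of mesh $\delta^2/(4N)$ in this ball. It has $(N/\delta)^{O(\rho)}$ points, and one of them satisfies $\|\boldsymbol z-\Phi(\boldsymbol z)\|\le\delta/(2N)$. The iteration converges geometrically, so the algorithm finds $\boldsymbol y$ with
$$\max_{i\in\mathcal C}|y_i-(MF(\boldsymbol y))_i|\le\delta. \tag{2}$$

Numerical errors do not accumulate in a contraction, so precision inverse polynomial in $N/\delta$ suffices throughout. The integrals defining $Q_i$ have fixed dimension and bounded Lipschitz integrands, so Riemann sums evaluate them in polynomial time. Rounding each output policy by $\delta/N$ in total variation changes all payoffs by $O(\delta)$.

**Third step: regret in the core.** Let $(g_j,\Sigma_j)$ be the projection of $y_j$ onto $\mathcal K$, and let $(\bar g_j,\bar\Sigma_j)=(MF(\boldsymbol y))_j$. The latter point lies in $\mathcal K$ by convexity, so (2) gives $|g_j-\bar g_j|\le\delta$.

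For $j\in\mathcal C$ draw $a_j\sim\pi_j(y_j)$ and put $Y_j=Y_j[a_j,g_j]$. These paths are independent. The average
$$\widehat{\mathbb G}_j:=\frac1{d_j'}\sum_{l\in\mathcal C,\ l\sim j}Y_l$$
thus has mean $\bar g_j$ and covariance $\bar\Sigma_j/d_j'$. Consequently
$$\mathbb E|\widehat{\mathbb G}_j-g_j|\le\sqrt{T/d_j'}+\delta=O(\varphi_j+\delta). \tag{3}$$

Fix $i\in\mathcal C$, a plan $a$, and arbitrary periphery policies. Run the true game with $i$ following $a$ and every other core agent $j$ following $a_j$. For $j\in\mathcal C\setminus\{i\}$, let $e_{j,t}$ be the probability that its true path and $Y_j$ differ by time $t$. For all other $j$, put $e_{j,t}=1$. Let
$$\bar e_t=\max_{j\in\mathcal C}\frac1{d_j}\sum_{l\sim j}e_{l,t}.$$

We can write $\widehat{\mathbb G}_j$ as an average over all $d_j$ neighbors by letting each periphery neighbor contribute $\widehat{\mathbb G}_j$ itself. Comparing term by term gives
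$$\mathbb E\|\mathbb G_{j,t}-\widehat{\mathbb G}_{j,t}\|_1\le2\bar e_t\qquad\text{for all }j\in\mathcal C. \tag{4}$$
Lemma 1, (3) and (4) now show that
$$e_{j,t}=O\Big(\varphi_j+\delta+\sum_{t'<t}\bar e_{t'}\Big)$$
for $j\in\mathcal C\setminus\{i\}$. The same bound holds outside $\mathcal C$, where $\varphi_j=1$.

Average this bound over the neighbors of a core agent. The deviator $i$ adds at most one to the sum, so (C1) gives $\bar e_t=O(\delta+\sum_{t'<t}\bar e_{t'})$. As $T$ is constant, $\bar e_t=O(\delta)$ for all $t$.

The sequence $\widehat{\mathbb G}_i$ is independent of the noise of agent $i$. By Lemma 1 and (4),
$$J_i(a,\pi_{-i})=\mathbb E\,u_i(a,\widehat{\mathbb G}_i)+O(\delta).$$
Apply Lemma 2 to the vectors $(Y_l-\mathbb EY_l)/d_i'$, whose norms are at most $b_i$. Then use (2), the Lipschitz continuity of $Q_i$, and $d_i'\ge1/(2\delta)$. This yields
$$J_i(a,\pi_{-i})=Q_i\big(a,(MF(\boldsymbol y))_i\big)+O\Big(\delta+\frac{\log(2+d_i')}{d_i'}\Big)=Q_i(a,y_i)+O\big(\delta\log(1/\delta)\big).$$
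The logit response loses at most $\tau\log|\mathcal A|=O(\delta)$ against the best value of $Q_i(\cdot,y_i)$. So every core agent has regret $O(\delta\log(1/\delta))$, whatever the periphery does.

**Fourth step: regret in the periphery.** Fix a component $B$ of $G-\mathcal C$. Couple two runs of the game that use the same plans on $\mathcal C\cup B$ and arbitrary plans elsewhere. Let $e_t$ be the largest probability, over $j\in\mathcal C\cup B$, that the two paths of $j$ differ by time $t$.

Agents in $B$ have all their neighbors in $\mathcal C\cup B$. Core agents have all but a fraction $\delta$ of their neighbors there. For each of these agents, the two neighborhoods at time $t$ therefore differ by at most $2(\delta+e_t)$ in expected $\ell^1$ norm. Lemma 1 and induction give $e_t=O(\delta)$. Thus the policies outside $\mathcal C\cup B$ affect the payoffs of $B$ only by $O(\delta)$.

There are at most $N|\mathcal A|^s$ payoffs to estimate in line 4. By Hoeffding's inequality, $O(\delta^{-2}(s+\log N))$ simulations for each make all estimates accurate to $\delta$ with probability at least $1-1/N$.

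The estimated game of $B$ has a Nash equilibrium. Rounding its probabilities to multiples of $1/\lceil |B|/\delta\rceil$ changes all payoffs by $O(\delta)$. A search over these $(N/\delta)^{O(s)}$ profiles therefore finds one with regret $O(\delta)$ in the estimated game. By the two preceding paragraphs, its regret in the true game is also $O(\delta)$, whatever the other components choose. ∎

## C Proof of Theorem 2

An instance of Pure-Circuit consists of variables and gates. Each gate involves three distinct variables, and each variable is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules.

- **NOR**, with inputs $u,v$ and output $w$. If $u=v=0$, then $w=1$. If $u=1$ or $v=1$, then $w=0$.
- **PURIFY**, with input $u$ and outputs $v,w$. At least one of $v,w$ lies in $\{0,1\}$. If $u\in\{0,1\}$, then $v=w=u$.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

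We need an embedding lemma. Its proof follows the scheme of Plotkin et al. (1994) and Krivelevich & Nenadov (2021).

**Lemma 3.** *There is $c_1>0$ such that the following holds. Let $\Gamma$ be joined with $n\ge2$ vertices, and let $H$ have maximum degree at most three and at most $c_1n/\log n$ vertices. Then a subdivision of $H$ can be found in $\Gamma$ in polynomial time.*

*Proof.* Let $\ell=4\log_2n+4$, and choose $c_1$ so that $\ell|V(H)|\le n/10$. We maintain a set $H'\subseteq V(H)$ and a partition of $V(\Gamma)$ into discarded vertices $\mathsf D$, unused vertices $\mathsf U$, and sets $B_x$ for $x\in H'$. They satisfy three invariants:

- each $B_x$ is connected and has at most $\ell$ vertices;
- $B_x$ and $B_y$ are adjacent whenever $xy\in E(H)$;
- $\mathsf D$ has at most $|\mathsf D|$ neighbors in $\mathsf U$.

Initially $\mathsf U=V(\Gamma)$. While $H'\ne V(H)$ and $|\mathsf D|<n/10$, choose $x\notin H'$ and apply the first rule that fits.

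1. If $x$ has a neighbor $y\in H'$ such that $B_y$ has no neighbor in $\mathsf U$, move $B_y$ to $\mathsf D$ and remove $y$ from $H'$.
2. Otherwise, for each neighbor $y\in H'$ of $x$, mark a vertex of $\mathsf U$ adjacent to $B_y$. If there is no such $y$, mark any vertex of $\mathsf U$. Suppose some ball $B$ in $\Gamma[\mathsf U]$ around a marked vertex has $|B|<n/10$ and fewer than $|B|$ neighbors in $\mathsf U\setminus B$. Then move $B$ to $\mathsf D$.
3. Otherwise, these balls at least double with each unit of radius until they have $n/10$ vertices. This happens by radius $\log_2n$. As $\Gamma$ is joined, any two such balls meet or are adjacent. So the at most three marked vertices lie in a connected set $B_x\subseteq\mathsf U$ of size at most $\ell$. Remove it from $\mathsf U$ and add $x$ to $H'$.

Each rule preserves the invariants and increases $|\mathsf D|-|\mathsf U|$, so there are at most $2n$ steps.

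Suppose the process stops with $|\mathsf D|\ge n/10$. The last step added at most $n/10$ vertices, so $|\mathsf D|\le n/5$ and $|\mathsf U|\ge7n/10$. At least $n/2$ vertices of $\mathsf U$ then have no neighbor in $\mathsf D$. This contradicts the assumption that $\Gamma$ is joined. Hence the process ends with $H'=V(H)$.

For each edge $xy$ of $H$, choose an edge between $B_x$ and $B_y$. A spanning tree of $B_x$ contains at most three chosen endpoints, counted with multiplicity. It therefore has a vertex whose paths to these endpoints are otherwise disjoint. These vertices, paths and edges form the subdivision. ∎

**The circuit graph.** We turn the instance into a directed graph. Each node is either a *NOR node* with two inputs or a *threshold node* with one input and a threshold $\lambda\in\{1/3,2/3\}$.

- For each variable $v$, create a node $v$ and a directed path leaving it. The path has one further node, called a tap, for each use of $v$ as an input.
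- For a NOR gate, draw arcs from taps of $u$ and $v$ to $w$, and make $w$ a NOR node.
- For a PURIFY gate, create a splitter node with an arc from a tap of $u$ and arcs to $v$ and $w$. Give $v$ threshold $1/3$ and $w$ threshold $2/3$.

Taps and splitters have threshold $1/3$. The underlying graph is simple, has maximum degree at most three, and has at most $4h$ nodes.

Set $c_0=c_1/4$. By Lemma 3, we can embed a subdivision of $m+1$ disjoint copies of this graph in $\Gamma$. A vertex that subdivides an arc becomes a threshold node. It takes the threshold of the head of that arc, or $1/3$ if the head is a NOR node. Call the agents in this subdivision *active*.

**The game.** Color $\Gamma$ greedily with $\Delta_0^2+1$ colors so that vertices within distance two get different colors. As $\Gamma$ is induced, the active neighbors in $G$ of an active agent have distinct colors.

The *role* of an active agent records its color, its node type with threshold, and the distinct colors of its inputs. The number of possible roles depends only on $\Delta_0$. The states are an idle state, the roles $o$, and the pairs $(o,u)$ with $u\in\{0,1\}$. Action $u$ moves state $o$ to $(o,u)$, and all other states are absorbing. Active agents start in their role and all other agents start idle.

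For $g\in\mathcal P(\mathcal X)$, let $g(\chi,u)$ be the mass of the states $(o,u)$ in which $o$ has own color $\chi$. Put
$$\Lambda_{\chi,\lambda}(g)=(1-\lambda)\,g(\chi,1)-\lambda\,g(\chi,0).$$
Rewards vanish except in the states $(o,1)$. There the reward is $\Lambda_{\chi,\lambda}(g)$ for a threshold node with input color $\chi$. It is $-\Lambda_{\chi,1/4}(g)-\Lambda_{\chi',1/4}(g)$ for a NOR node with input colors $\chi,\chi'$. This game depends only on $\Delta_0$ and satisfies Assumption 1. Only one decision of each agent affects payoffs, so it makes no difference whether policies are required to be Markov.

**Decoding.** Let $z_j$ be the probability that the active agent $j$ chooses action $1$ at time zero. For agent $i$, the advantage of action $1$ over action $0$ is
$$\frac{z_j-\lambda}{d_i}\quad\text{(threshold node with input }j),\qquad\frac{1/2-z_j-z_{j'}}{d_i}\quad\text{(NOR node with inputs }j,j').$$
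Suppose $i$ has regret at most $1/(60\Delta)$. Since $d_i\le\Delta$, a numerator of at least $1/6$ forces $z_i\ge9/10$. A numerator of at most $-1/6$ forces $z_i\le1/10$.

Read $z\le1/10$ as $0$, read $z\ge9/10$ as $1$, and read all other values as $\bot$. In at least one of the $m+1$ copies, no agent has regret above $1/(60\Delta)$. In that copy, threshold nodes reproduce inputs $0$ and $1$, and NOR nodes obey the NOR rule. This gives all NOR constraints and the second PURIFY constraint.

For the first PURIFY constraint, consider the splitter. If it has $z\ge1/2$, the first node on its branch with threshold $1/3$ reads $1$, and so does $v$. If it has $z\le1/2$, the first node on its other branch reads $0$, and so does $w$.

So this copy encodes a solution. We find it by testing all copies. ∎

## D Proof of Theorem 3

Constants in this section may depend on $W$.

**Lemma 4.** *Let $W$ be near-separable. There is $c>0$ such that, for any $D=D(\nu)\in[\sqrt K,cK]$, the set $\mathcal C=\{i:d_i\ge D\}$ has the following properties w.h.p.*

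1. *$|\mathcal C|=O(\nu^{1+\sigma}D^{-\sigma})$.*
2. *(C1) holds with some $\delta=O(\log\nu/D)$.*
3. *$M$ is similar to $B+H$, where $B,H$ are symmetric, $|B|=O(1)$ and $\|H\|_{\mathrm{op}}=O(\log\nu/D)$. If $W$ has rank $\rho$, then $B$ has rank at most $\rho$.*
4. *(C3) holds with some $s=O(\log\nu/\log(K/D))$.*

*Proof.* **Latent parameters.** Write $f_i=f(\vartheta_i)$ and $w_i=\nu f_i$. By Poisson tail bounds and a union bound, w.h.p.
$$\nu2^{l-1}\le\#\{i:2^l\le1+\vartheta_i<2^{l+1}\}\le\nu2^{l+1}\qquad\text{for all }l\ge0. \tag{5}$$
We condition on latent parameters satisfying (5). A block in (5) with weights of order $w$ has $\asymp\nu(\nu/w)^\sigma$ points, and their $f_i$ sum to $\asymp\nu(w/\nu)^{1-\sigma}$. Summing geometric series gives, for $0<w\le\nu$,
$$\sum_jf_j\asymp\nu,\qquad\sum_{j:\,w_j\le w}f_j=O\big(\nu(w/\nu)^{1-\sigma}\big),\qquad\#\{j:w_j\ge w\}=O\big(\nu(\nu/w)^\sigma\big). \tag{6}$$

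**Degrees.** By (6), $\mathbb Ed_i\asymp w_i$. Choose $c_2>0$ so that $w_i<c_2D$ implies $\mathbb Ed_i\le D/(2e)$. For such $i$,
$$\mathbb P(d_i\ge D)\le(e\,\mathbb Ed_i/D)^D\le2^{1-D}\,\mathbb Ed_i .$$
These probabilities sum to $O(\nu^22^{-D})=o(1)$. For the polynomially many remaining $i$, Chernoff's bound gives $d_i\asymp w_i$ simultaneously w.h.p. Hence, for a constant $C_2$, w.h.p.
$$\mathcal C\subseteq V^+:=\{i:w_i\ge c_2D\},\qquad V\setminus\mathcal C\subseteq V^-:=\{i:w_i\le C_2D\}.$$
The sets $V^\pm$ do not depend on the edges. Part 1 follows from (6). From now on we take $c\le1/C_2$.

**Part 2.** Put $\bar\varphi_j=1$ if $w_j\le K$ and $\bar\varphi_j=w_j^{-1/2}$ otherwise. Every $j$ with $w_j>K$ lies in $\mathcal C$ and has $d_j\asymp w_j$, so $\varphi_j=O(\bar\varphi_j)$ for all $j\in V$.

We claim that $\sum_jf_j\bar\varphi_j=O(\nu/K)$. The terms with $w_j\le K$ contribute $O(\nu/K)$ by (1) and (6). The other terms lie in $O(\log\nu)$ blocks with weights $w\in[K,\nu]$. Each block contributes $O(\nu(w/\nu)^{1-\sigma}w^{-1/2})$. This expression is monotone in $w$, so it is $O(\nu K^{-3/2}+\nu^{1/2})$. Since $0<\theta<1/2$, these blocks contribute $o(\nu/K)$ in total, which proves the claim.

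For fixed $i$, the sum $\sum_{j\sim i}\bar\varphi_j$ has independent terms in $[0,1]$. Its mean is at most $f_i\sum_jf_j\bar\varphi_j=O(w_i/K)$. By Chernoff's bound, w.h.p. it is $O(w_i/K+\log\nu)$ for all $i\in V^+$. For $i\in\mathcal C$ we have $d_i\ge D$ and $d_i\asymp w_i$. Therefore
$$\frac1{d_i}\Big(1+\sum_{j\sim i}\varphi_j\Big)=O\Big(\frac1K+\frac{\log\nu}{D}\Big)=O\Big(\frac{\log\nu}D\Big).$$

**Part 3.** Let $A$ be the adjacency matrix. On $V^+\times V^+$ define
$$B^0_{ij}=\frac{W_{ij}}{\sqrt{w_iw_j}},\qquad H^0_{ij}=\frac{A_{ij}-W_{ij}}{\sqrt{w_iw_j}}.$$
Then $|B^0|^2\le\nu^{-2}\sum_{i,j}f_if_j=O(1)$. In the finite rank case, $B^0$ has rank at most $\rho$. The diagonal entries of $H^0$ have modulus at most $1/\nu$.

For the off-diagonal part we use the matrix Bernstein inequality (Tropp, 2012). It states that independent centered symmetric $n\times n$ matrices $X_l$ with $\|X_l\|_{\mathrm{op}}\le b$ and $\|\sum_l\mathbb EX_l^2\|_{\mathrm{op}}\le v$ satisfy
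$$\mathbb P\Big(\Big\|\sum_lX_l\Big\|_{\mathrm{op}}\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
We take one summand for each pair $\{i,j\}$. Then $b=O(1/D)$, and by (1) and (6) we may take
$$v=\max_i\sum_{j\in V^+}\frac{W_{ij}}{w_iw_j}\le\frac{|V^+|}{\nu^2}=O\big(D^{-2}(D/K)^{2-\sigma}\big)=O(D^{-2}).$$
So $\|H^0\|_{\mathrm{op}}=O(\log\nu/D)$ w.h.p.

The matrix $M$ is similar to $(A_{ij}/\sqrt{d_i'd_j'})_{i,j\in\mathcal C}$. We obtain the latter from $B^0+H^0$ by restricting to $\mathcal C$ and multiplying on both sides by $\operatorname{diag}(\sqrt{w_i/d_i'})$. By part 2, $d_i'\ge d_i/2$, so these diagonal entries are bounded. Restriction and this rescaling preserve the rank bound, and they preserve both norm bounds up to constants.

**Part 4.** Put $f_{\mathrm{sum}}=\sum_{j\in V^-}f_j$ and $f_{\max}=C_2D/\nu$. By (1) and (6),
$$\lambda:=f_{\mathrm{sum}}f_{\max}=O\big((D/K)^{2-\sigma}\big).$$
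For small enough $c$ we thus have $4\lambda\le D/K$.

Consider a tree with $s$ edges and vertex degrees $k_v$, so that $\sum_v(k_v-1)=s-1$. Its expected number of copies within $V^-$ is at most
$$\prod_v\sum_{j\in V^-}f_j^{k_v}\le f_{\mathrm{sum}}^{s+1}f_{\max}^{s-1}=O(\nu^2\lambda^{s-1}).$$
There are at most $4^s$ such trees up to isomorphism. So a component with more than $s$ vertices exists with probability $O(\nu^2(D/K)^{s-1})$. This is $O(1/\nu)$ for $s=1+\lceil3\log\nu/\log(K/D)\rceil$. ∎

*Proof of Theorem 3.* Recall that $N\asymp\nu^{1+\sigma}$ w.h.p.

(a) Take $D=\sqrt K$ and a small constant $\delta$. For large $\nu$, (C1) holds and $\|H\|_{\mathrm{op}}\le\delta/2$. Since $|B|=O(1)$, the matrix $B$ has $O(\delta^{-2})$ singular values above $\delta/2$. By Weyl's inequality, $\mathcal C$ is a $(\delta,O(\delta^{-2}),O(1))$-core. Apply Theorem 1 with $\delta$ small enough in terms of $\varepsilon$.

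(b) By Lemma 4 and Weyl's inequality, $\mathcal C$ is a $(\delta,\rho,s)$-core with $\delta\asymp\log\nu/D$ and $s=O(\log\nu/\log(K/D))$. Theorem 1 gives regret $O((\log\nu)^2/D)$ in time $\nu^{O(s)}$. The choice $D=K\nu^{-\min(\eta,\theta)/2}$ proves the first claim, and $D=cK$ proves the second.

(c) Take $D=K\nu^{-\min(\eta,\theta)/2}$, so that $s=O(1)$. The core contains a fraction $O(D^{-\sigma})$ of the agents, which is at most $\nu^\eta K^{-\sigma}$ for large $\nu$. Give these agents arbitrary plans. Each path now depends only on the plan and noise of its own agent. The payoffs of a periphery component therefore do not depend on the other components at all. Running the periphery stage of Algorithm 1 at a small constant multiple of the accuracy $\nu^{-x}$ proves the claim. ∎

## E Proof of Theorems 4 and 5

**Lemma 5.** *Consider a graph with independent edges and a set $S$ of $n_0\to\infty$ vertices. Suppose that all pairs in $S$ have edge probability in $[600/n_0,\ C_3/n_0]$ for a constant $C_3$. Suppose also that all vertices of $S$ have expected degree at most $\Delta_1$. Let $\Gamma$ be induced by the vertices of $S$ with at most $8C_3$ neighbors in $S$ and degree at most $8\Delta_1$. Then w.h.p. $\Gamma$ is joined and has at least $n_0/2$ vertices.*

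*Proof.* The sum $\sum_{i\in S}d_i$ is a sum of independent terms in $[0,2]$, one for each pair of vertices. Its mean is at most $n_0\Delta_1$ and its variance is at most $2n_0\Delta_1$. By Chebyshev's inequality, w.h.p. it is at most $2n_0\Delta_1$. Then at most $n_0/4$ vertices of $S$ have degree above $8\Delta_1$. In the same way, at most $n_0/4$ have more than $8C_3$ neighbors in $S$. So $\Gamma$ has at least $n_0/2$ vertices.

The probability that some two disjoint subsets of $S$ of size at least $n_0/20$ have no edge between them is at most $3^{n_0}\exp(-600\,n_0/400)=o(1)$. Hence $\Gamma$ is joined. ∎

We now choose $S$ in each model. In the two graphex models we condition on (5) and take
$$S=\{i:a\le1+\vartheta_i\le2a\}$$
for a suitable $a\to\infty$. W.h.p. $n_0\in[\nu a/2,2\nu a]$, and we condition on this as well. Below, $\beta>0$ is a small constant, and the constants in the estimates of $n_0W_{ij}$ do not depend on $\beta$.

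**Near-separable graphexes.** Let $a=\beta\nu^{\sigma/(2-\sigma)}$. For $i,j\in S$,
$$n_0W_{ij}\asymp\nu a^{1-2/\sigma}=\beta^{1-2/\sigma}.$$
Fix $\beta$ so small that $n_0W_{ij}\ge600$. By (6), the expected degrees in $S$ are $O(\nu a^{-1/\sigma})=O(K)$. Lemma 5 applies with $\Delta_1=O(K)$ and
$$n_0\asymp\nu^{2/(2-\sigma)}=\nu^{1+\sigma}K^{-\sigma}\asymp NK^{-\sigma}.$$

**The graphex of Theorem 5(a).** Let $a=\beta\nu^\sigma$. Then $n_0W_{ij}\asymp\nu a^{-1/\sigma}=\beta^{-1/\sigma}$, so $n_0W_{ij}\ge600$ for small $\beta$. By (5), the expected degree of $i\in S$ is at most
$$\sum_{l\ge0}\nu2^{l+1}\max(a,2^l)^{-1-1/\sigma}=O(\nu a^{-1/\sigma})=O(1).$$
Here too $N\asymp\nu^{1+\sigma}$ w.h.p. (Caron et al., 2023). Lemma 5 applies with $\Delta_1=O(1)$ and $n_0\asymp N$.

**Chung–Lu graphs.** Let $S=\{i:\beta\nu<i\le2\beta\nu\}$. Since $\gamma>2$, we have $\sum_lw_l\asymp\nu$. The edge probabilities in $S$, multiplied by $n_0$, are therefore of order $\beta^{1-2/(\gamma-1)}$. Since $\gamma<3$, they exceed $600$ for small $\beta$. The expected degree of $i\in S$ is at most $w_i=O(1)$. Lemma 5 applies with $\Delta_1=O(1)$ and $n_0\asymp\nu\ge N$.

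**The reduction.** In each model, the reduction computes $S$ from the latent parameters or vertex labels, and computes $\Gamma$ from the degrees. Let $n$ be the number of vertices of $\Gamma$. Use the game of Theorem 2 with $\Delta_0=\lceil8C_3\rceil$, and set $\Delta=8\Delta_1$. The accuracy $1/(60\Delta)$ is at least $c/K$ in the first model and at least a positive constant in the other two.

For the values of $p$ in Theorems 4 and 5, the number of exempted agents is $m=\lfloor pN\rfloor=O(n\nu^{-\eta})$. In all three models, $n$ is polynomial in $\nu$ and at least of order $\nu$. Put $\omega=\min(\eta,1)/2$. Every instance with $h\le\nu^\omega$ variables then satisfies
$$(m+1)h=O(n\nu^{-\eta/2}+\nu^{1/2})=o(n/\log n).$$
Theorem 2 thus applies w.h.p., to all such instances simultaneously. This proves Theorems 4 and 5. ∎
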